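\documentclass[reqno]{amsart}
\usepackage{times,amssymb,amsmath,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{{\mathcal X}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}

\begin{document}

\title[Distortion measures for distributed hierarchical coding]{Distortion measures that make every finite source divisible in the Wyner-Ziv problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all finite-valued distortion measures on a finite source alphabet under which every memoryless source is successively refinable, for every choice of side information common to the two decoders. On two letters every distortion measure has this property. On three or more letters it holds exactly for the measures equivalent to a logarithmic loss on a tree of partitions, with weights that do not increase toward the leaves; other losses, of limited curvature, may appear only on final pairs of letters. In particular, on three or more letters the property fails for every nontrivial bounded distortion measure. We also show that without side information the Hamming distance is, up to scale, the only metric on a finite alphabet under which every source is successively refinable.
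\end{abstract}

\maketitle

\section{Introduction: Divisibility of all sources}
A hierarchical source code has two layers. The first gives a coarse reproduction of the source, and the two together give a fine one. The source is called successively refinable, or divisible, if both reproductions can attain the rate-distortion function. Koshelev \cite{Koshelev80} and Equitz and Cover \cite{Equitz91} reduced this property to a Markov condition on the optimal test channels, and Rimoldi \cite{Rimoldi94} found the full rate region; see \cite{Kostina19} for abstract alphabets. The Markov condition can be tested only after the rate-distortion problem has been solved, so one would like to know the distortion measures under which it holds automatically. It is shown in \cite{Equitz91} that every finite source is divisible under the Hamming distance, and that a ternary source of Gerrish is not divisible under absolute error. Koshelev \cite{Koshelev94} studied divisibility in discrete metric spaces. No and Weissman \cite{No17} showed that every finite source is successively refinable when the first decoder uses logarithmic loss.

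Steinberg and Merhav \cite{Steinberg04} extended the theory to the Wyner-Ziv problem \cite{Wyner76}, in which the decoders have side information, and Tian and Diggavi \cite{Tian07} treated any number of layers. Ye and Barg \cite{Ye15} constructed polar codes for successive refinement with and without side information. Their distributed construction takes refinability as a hypothesis, and few examples are known to satisfy it. When both decoders have the same side information, the examples include the jointly Gaussian pair under squared error and the doubly symmetric binary pair under the Hamming distance \cite{Steinberg04}, as well as sources that differ from the side information by independent Gaussian noise \cite{Cheng05}. Logarithmic loss also qualifies, because its Wyner-Ziv function is a straight line \cite{Courtade14}. We know of no earlier result describing the distortion measures under which the hypothesis always holds.

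In this paper we give such a description. The source and side information alphabets are finite, and the side information is the same at both decoders. The reproduction alphabet is arbitrary, and the distortion is assumed only to take finite nonnegative values. Theorem~\ref{thm:main} says that binary sources are always divisible, while on larger alphabets divisibility of all sources forces the distortion measure to be built from logarithmic losses on a tree. Thus the theorem of Equitz and Cover on the Hamming distance does not survive side information on three or more letters, and no nontrivial bounded measure can take its place. Among symmetric measures on three or more letters, universal divisibility singles out logarithmic loss. For the problem without side information we prove a converse to the theorem of Equitz and Cover: the multiples of the Hamming distance are the only finite metrics for which it is true.

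We use the convex envelope description of test channels that goes back to Witsenhausen and Wyner \cite{Witsenhausen75}. The short argument for binary sources is close to the one given for the binary information bottleneck in \cite{Charvin23}. Most of the work is in the converse. Side information averages the Lagrangian of the problem over rescalings of the source letters. Suitable averages turn an unknown loss into products of powers, the Hellinger transforms of the theory of statistical experiments \cite{Torgersen91}, and for these we can control the optimal test channels. A different characterization of logarithmic loss, by a data processing axiom, was found by Jiao et al.\ \cite{Jiao15}. The binary alphabet is exceptional there as well.

Sect.~\ref{sect:prelim} restates divisibility in geometric terms. Sections \ref{sect:SR} and \ref{sect:WZ} treat the problems without and with side information, respectively.

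\section{Preliminaries on test channels}\label{sect:prelim}
Let $\cX$ be an alphabet of $k$ letters, let $\hat\cX$ be any nonempty set, and let $d:\cX\times\hat\cX\to[0,\infty)$. Subtracting a function of $x$ from $d$ only shifts the distortion levels, so we assume that $\inf_y d(x,y)=0$ for all $x$. Logarithms are natural.

For $\mu,\pi\in\RR_+^{\cX}$ we write $|\mu|=\sum_x\mu_x$ and denote the coordinatewise product by $\pi\mu$. The unit vectors are $e_x$, and $\mu|_S$ is $\mu$ with the coordinates outside $S$ set to zero. A vector is \emph{positive} if all its coordinates are, and is on the \emph{boundary} otherwise. All functions of $\mu$ that we minimize are homogeneous of degree one, and uniform convergence refers to the simplex $|\mu|=1$. Define
$$
\varphi(\mu)=\inf_{y\in\hat\cX}\sum_x\mu_xd(x,y),\qquad H(\mu)=\sum_x\mu_x\log\frac{|\mu|}{\mu_x}.
$$
We call $\varphi$ the \emph{envelope} of $d$, and call two measures equivalent if they have the same envelope. The function $H$ is the envelope of the logarithmic loss $d(x,y)=-\log y_x$, where $y$ runs over positive probability vectors. An envelope is nonnegative and concave, hence nondecreasing in each coordinate, and $\varphi(e_x)=0$. It is continuous: it is upper semicontinuous as an infimum of linear functions, and lower semicontinuous by monotonicity and homogeneity.

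Let $(X,Z)$ be a memoryless pair, where $Z$ takes values in a finite set $\cZ$. A two-layer code maps $X^n$ to two messages of rates $R_1$ and $R_2-R_1$. The first decoder sees the first message and $Z^n$, and the second sees both messages and $Z^n$. Achievability with expected distortions $D_1,D_2$ has the usual asymptotic meaning. For a finite random variable $T$ put $\delta(T)=\inf_f E\,d(X,f(T,Z))$.

\begin{theorem}\label{thm:SM}{\rm\cite{Wyner76,Steinberg04,Tian07}}
The Wyner-Ziv function is $R(D)=\min\{I(X;T|Z): T\to X\to Z,\ \delta(T)\le D\}$. Rates $R_1\le R_2$ are achievable with distortions $D_1,D_2$ if and only if there are finite random variables $(T,W)\to X\to Z$ with
$$
I(X;T|Z)\le R_1,\quad I(X;T,W|Z)\le R_2,\quad \delta(T)\le D_1,\quad \delta(T,W)\le D_2 .
$$
\end{theorem}
The cited papers assume that $\hat\cX$ is finite. The general case follows because any one code or decoding map uses finitely many reproduction letters, the alphabets of $T,W$ can be bounded in terms of $k$ alone, and $\varphi$ is continuous.

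\begin{definition}
The pair $(X,Z)$ is \emph{divisible} if $(R(D_1),R(D_2))$ is achievable with distortions $D_1,D_2$ whenever $D_1\ge D_2\ge0$. The measure $d$ is \emph{universally divisible} if every pair $(X,Z)$ with $X\in\cX$ and finite $\cZ$ is divisible.
\end{definition}
The two decoders are given the same side information because the universal question is otherwise empty: it fails for every $\varphi\not\equiv0$ when the first decoder sees nothing and the second sees $X$.

A \emph{split} of $P\in\RR_+^{\cX}$ is a finite family of vectors in $\RR_+^{\cX}$, its \emph{parts}, whose sum is $P$. One split \emph{refines} another if its parts can be grouped so that the group sums are the parts of the other. A variable $T$ gives the split of $P_X$ with parts $P_{XT}(\cdot,t)$, and $(T,W)$ gives a refinement of it.

The $F$-value of a split is the sum of a function $F$ over its parts. Let $\check F(P)$ be the infimum of the $F$-values of splits of $P$, and call a split $F$-\emph{optimal} if it attains it. We use two elementary facts.
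\begin{itemize}
\item[(O1)] Let $F$ be bounded on the simplex and let $P$ be positive. The convex function $\check F$ has a supporting linear function $\ell\le F$ at $P$. A split of $P$ is optimal if and only if its parts lie on the \emph{contact rays}, where $F=\ell$.
\item[(O2)] Suppose that two parts of an optimal split have positive $x$th coordinates and that $\partial_xF$ exists at both. Then the two derivatives are equal, since we may move $\epsilon e_x$ from either part to the other.
\end{itemize}
We say that $F\preceq F'$ \emph{at} $P$ if some $F$-optimal split of $P$ is refined by an $F'$-optimal split. We write $F\preceq F'$ if this holds at every positive $P$. The relation is unchanged if either function is multiplied by a positive constant or has a linear function added to it.

Put $\pi^z_x=P_{Z|X}(z|x)$ and
\begin{equation}\label{eq:F}
f_s=s\varphi-H,\qquad F_s(\mu)=\sum_{z\in\cZ}f_s(\pi^z\mu).
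\end{equation}
The $F_s$-value of the split given by $T$ equals $I(X;T|Z)+s\delta(T)-H(X|Z)$.

\begin{lemma}\label{lem:slopes}
The pair $(X,Z)$ is divisible if and only if $F_s\preceq F_t$ at $P_X$ for all $0<s<t$.
\end{lemma}
\begin{proof}
Let $J_s$ be the interval on which the convex function $R(D)+sD$ is minimal. A split is $F_s$-optimal exactly when its distortion $D$ lies in $J_s$ and its rate is $R(D)$. Theorem~\ref{thm:SM} with $D_1\in J_s$ and $D_2\in J_t$ gives the ``only if'' part.

Conversely, let $\cD$ be the set of pairs $D_1\ge D_2$ for which $(R(D_1),R(D_2))$ is achievable. This set is closed, and it contains the diagonal and all pairs with $R(D_1)=0$. By time sharing, its intersection with each $J_s\times J_t$ is convex. By assumption it meets $J_{s'}\times J_{t'}$ whenever $s'<t'$. As $s'\uparrow s$ or $s'\downarrow s$, the interval $J_{s'}$ shrinks to the upper or the lower endpoint of $J_s$. Hence $\cD$ contains the corners of $J_s\times J_t$ for $s<t$, and the corners of the triangle $D_1\ge D_2$ in $J_s\times J_s$. The intervals $J_s$ cover all $D>0$ with $R(D)>0$, and the claim follows.
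\end{proof}

\begin{lemma}\label{lem:limit}
Let $F_n\preceq F_n'$ be real-valued, and let $F,F'$ take values in $(-\infty,\infty]$. Suppose that $F_n\to F$ pointwise, that $\liminf F_n(\mu_n)\ge F(\mu)$ whenever $\mu_n\to\mu$, and that the same holds for $F_n'$ and $F'$. Then $F\preceq F'$. If $F,F'$ are finite and continuous, pointwise convergence is needed only at positive vectors.
\end{lemma}
\begin{proof}
Fix a positive $P$ and take, for each $n$, an optimal split together with an optimal refinement. By Carath\'eodory's theorem the numbers of parts can be bounded in terms of $k$, so a subsequence converges. The $F$-value of the limiting coarse split is at most $\limsup\check F_n(P)$, which is at most $\check F(P)$ by pointwise convergence. The same argument applies to the fine split. For the last claim, note that every split of $P$ is a limit of splits of $P$ with positive parts.
\end{proof}
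In particular, the lemma covers uniform limits of continuous functions and increasing limits of lower semicontinuous functions.

\section{Divisibility without side information}\label{sect:SR}
In this section $Z$ is constant and $\hat\cX=\cX$. We recall the Kuhn-Tucker conditions \cite{Berger71}. The test channels that minimize $I(X;Y)+sE\,d(X,Y)$ for a source $P$ are
$$
V_s(y|x)=\frac{Q(y)e^{-sd(x,y)}}{N(x)},\qquad N(x)=\sum_yQ(y)e^{-sd(x,y)},
$$
where the distribution $Q$ maximizes $\sum_xP_x\log N(x)$. Equivalently,
\begin{equation}\label{eq:KT}
c(y)\triangleq\sum_xP_x\frac{e^{-sd(x,y)}}{N(x)}\le1\quad\text{for all }y,\quad\text{with equality if }Q(y)>0 .
\end{equation}
Assign a best reproduction letter to each part of an $f_s$-optimal split. By strict concavity of entropy, parts with the same letter are proportional. Thus the parts are multiples of the vectors $(P_xV_s(y|x))_x$ for an optimal test channel.

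\begin{theorem}\label{thm:hamming}
Let $d$ be symmetric, with $d(x,y)=0$ if and only if $x=y$. Every source on $\cX$ is divisible without side information if and only if $d$ is a multiple of the Hamming distance.
\end{theorem}
\begin{proof}
The ``if'' part is proved in \cite{Equitz91}. Suppose that every source is divisible. Take distinct letters $a,b,x$ and put $\Delta=d(a,b)$ and $\gamma=d(x,b)-d(x,a)$. Give $x$ probability $\epsilon$ and give $a,b$ probability $(1-\epsilon)/2$ each. For $\epsilon=0$ and $Q$ uniform on $\{a,b\}$ we have
$$
c(y)=\frac{e^{-sd(a,y)}+e^{-sd(b,y)}}{1+e^{-s\Delta}}<1,\qquad y\notin\{a,b\},
$$
for all large $s$. Fix large $s<t$. By continuity, for small $\epsilon$ the optimal distributions $Q$ at both slopes are supported on $\{a,b\}$, and they tend to the uniform one. By Lemma~\ref{lem:slopes}, $V_s(a|\cdot)$ is an affine function of $V_t(a|\cdot)$ on $\{a,b,x\}$. Letting $\epsilon\to0$, we obtain
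$$
\frac{\tanh(s\gamma/2)}{\tanh(s\Delta/2)}=\frac{\tanh(t\gamma/2)}{\tanh(t\Delta/2)} .
$$
Letting $t\to\infty$ shows that $\gamma\in\{0,\pm\Delta\}$. So in every triple of letters, any two sides are equal or differ by the third. The sides are therefore of the form $(p,p,p)$ or $(p,p,2p)$.

Scale $d$ so that its smallest positive value is $1$. If every triple with a side $1$ is equilateral, then $d$ is the Hamming distance. Otherwise there are letters with $d(a,o)=d(o,b)=1$ and $d(a,b)=2$. For a source on these three letters, $o$ dominates every reproduction letter outside the triple. We are thus in the setting of Gerrish's example \cite{Equitz91}, which we verify for completeness.

Let $(P_a,P_o,P_b)=(0.45,0.1,0.45)$. At $e^{-t}=1/2$ the distribution $Q=(\frac12,0,\frac12)$ gives $c(o)=0.92$, so every optimal split lies on two rays. At $e^{-s}=4/5$ the same $Q$ gives $c(o)>1.003$, while $Q=(0,1,0)$ gives $c(a)=1.0025$. The matrix $(e^{-sd(x,y)})$ on the triple is nonsingular, so the optimal $Q$ is unique, hence symmetric, hence positive. An $f_s$-optimal split thus has three linearly independent parts and cannot be refined by a split on two rays. This contradicts Lemma~\ref{lem:slopes}.
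\end{proof}

\section{Divisibility in the Wyner-Ziv problem}\label{sect:WZ}
\begin{definition}\label{def:nested}
An envelope $\varphi$ on $\cX$ is a \emph{nested entropy} if $k\le2$, or if there are a number $w\ge0$ and a partition of $\cX$ into classes $\cX_1,\dots,\cX_q$, $q\ge2$, such that
\begin{equation}\label{eq:nested}
\varphi(\mu)=wH\big(\big|\mu|_{\cX_1}\big|,\dots,\big|\mu|_{\cX_q}\big|\big)+\sum_{u=1}^q\varphi(\mu|_{\cX_u}),
\end{equation}
and on each class $\varphi$ is a nested entropy and $wH-\varphi$ is concave.
\end{definition}
In other words, the letters are the leaves of a tree. At each node on the path to the source letter, the decoder pays a weighted logarithmic loss for predicting the next branch, and the weights do not increase along the path. A node with just two children, both of them leaves, may instead use any loss whose envelope is no more curved than its parent's multiple of entropy.

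\begin{theorem}\label{thm:main}
A distortion measure $d:\cX\times\hat\cX\to[0,\infty)$ on a finite alphabet $\cX$ is universally divisible if and only if its envelope is a nested entropy.
\end{theorem}

\begin{corollary}\label{cor}
{\rm(a)} For $k=2$ every distortion measure is universally divisible.

{\rm(b)} For $k\ge3$ a bounded distortion measure is universally divisible only if $\varphi\equiv0$, in which case all its rate-distortion functions vanish.

{\rm(c)} For $k\ge3$ a measure whose envelope is invariant under permutations of $\cX$ is universally divisible if and only if it is equivalent to a multiple of logarithmic loss.
\end{corollary}
\begin{proof}
Part (a) is immediate. If $d$ is bounded, then $\varphi(\epsilon e_i+e_j)=O(\epsilon)$, which forces $w=0$ in \eqref{eq:nested}. Then $\varphi$ is both concave and convex on each class, so it vanishes. This proves (b). By the grouping property of entropy, \eqref{eq:nested} says that $\psi=wH-\varphi$ satisfies
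\begin{equation}\label{eq:add}
\psi(\mu)=\sum_u\psi(\mu|_{\cX_u}).
\end{equation}
In case (c) this holds for every permuted partition. These partitions separate the letters, so $\psi(\mu)=\sum_x\psi(\mu_xe_x)=0$.
\end{proof}

\subsection{Nested entropies are universally divisible}\label{sect:suff}
We check the condition of Lemma~\ref{lem:slopes} by induction on $k$. Let $k=2$, so that the simplex is a segment. The set $K_s$ on which $F_s=\check F_s$ is closed and contains the endpoints, and $\check F_s$ is affine on each complementary interval. So it is optimal to split $P$ along the nearest points of $K_s$ on its two sides. For $s<t$ we have
$$
F_s=\frac stF_t+\Big(1-\frac st\Big)F_0,
$$
and $F_0$ is convex. Therefore $K_t\subseteq K_s$. The two points used at slope $s$ lie between those used at slope $t$, which gives $F_s\preceq F_t$ at $P$.

Now let $\varphi$ satisfy \eqref{eq:nested}. If $sw\le1$, then $f_s=(sw-1)H-s\psi$ is convex by \eqref{eq:add}. The trivial split is then optimal, and every split refines it. If $sw>1$, then
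$$
f_s(\mu)=(sw-1)H\big(\big|\mu|_{\cX_1}\big|,\dots,\big|\mu|_{\cX_q}\big|\big)+\sum_uf_s(\mu|_{\cX_u})\ge\sum_uf_s(\mu|_{\cX_u}).
$$
The same inequality holds for $F_s$ and for $F_t$, $t>s$. At both slopes it is therefore optimal to split $P$ into the vectors $P|_{\cX_u}$ and to split each of these optimally. The induction hypothesis applies to each class. \qed

\subsection{Averaging by side information}
For the rest of the proof, $d$ is universally divisible and $k\ge3$. The restriction of $d$ to any subset of $\cX$ is also universally divisible. Call a family $(F_s)_{s>0}$ \emph{admissible} if
$$
F_s(\mu)=\int f_s(\pi\mu)\,\nu(d\pi)
$$
for a measure $\nu$ on $\RR_+^{\cX}$ with $\int(\varphi+H)\,d\nu<\infty$. Positive combinations of admissible families are admissible.

\begin{lemma}\label{lem:adm}
If $(F_s)$ is admissible, then $F_s\preceq F_t$ for $0<s<t$.
\end{lemma}
\begin{proof}
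Let $\nu$ have finite support. By homogeneity its weights can be absorbed into the vectors $\pi$. Since $f_s(e_x\mu)=0$, we may add multiples of the $e_x$ to the list until the vectors sum to a constant vector. Up to a factor, $F_s$ then has the form \eqref{eq:F}, and Lemma~\ref{lem:slopes} applies.

In general, $|f_s(\pi\mu)|\le(s\varphi+H)(\pi)$ for $\mu$ in the simplex. Restrict $\nu$ to the compact set $\{|\pi|\le n,\ (\varphi+H)(\pi)\ge1/n\}$ and discretize. This approximates $F_s$ and $F_t$ uniformly, and Lemma~\ref{lem:limit} applies.
\end{proof}

Two kinds of averages will be used. First, let $\nu$ be a smooth probability density with compact support in $(0,\infty)^{\cX}$, and for continuous $G$ put
$$
\tilde G(\mu)=\int G(\pi\mu)\,\nu(d\pi).
$$
A change of variables shows that $\partial_x\tilde G$ exists wherever $\mu_x>0$. This \emph{smoothing} preserves concavity and vanishing on the boundary, and $\tilde G\to G$ as $\nu$ concentrates at $(1,\dots,1)$.

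Second, for letters $i\ne j$ and $0<\theta<1$ put $m_{ij}^\theta(\mu)=\mu_i^\theta\mu_j^{1-\theta}$. Whenever the integral on the right converges,
\begin{equation}\label{eq:mellin}
\int_0^\infty G(u\mu_ie_i+\mu_je_j)\,\frac{du}{u^{1+\theta}}=m_{ij}^\theta(\mu)\int_0^\infty G(ue_i+e_j)\,\frac{du}{u^{1+\theta}} .
\end{equation}
It converges for $G=H$. An \emph{edge sum} is a finite or countable combination of functions $m_{ij}^\theta$ with positive summable coefficients.

\subsection{Pairs of letters}
In this part we restrict $d$ to three letters, called $1,2,3$. We write $\varphi_{ij}$ for the restriction of $\varphi$ to the pair $\{i,j\}$.

\begin{lemma}\label{lem:steep}
Let $\alpha,\beta\in(0,1)$ and $E=m_{13}^\alpha/(1-\alpha)+m_{23}^\beta/(1-\beta)$. Let $g(\mu_1,\mu_2)$ vanish on the axes. In the open quadrant let it be continuous and lie between $\min(\mu_1,\mu_2)$ and $\max(\mu_1,\mu_2)$. If $\tau g-E\preceq\tau'g-E$ for all $0<\tau<\tau'$, then
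$$
g(x,1-x)\le Cx^\alpha\qquad(0<x\le x_0),
$$
where $C$ and $x_0>0$ depend only on $\alpha$ and $\beta$.
\end{lemma}
\begin{proof}
As $\tau'\to\infty$, the function $\tau'g-E$ increases to the function $F_\infty$ equal to $-E$ where $\mu_1\mu_2=0$ and to $+\infty$ elsewhere. Hence $\tau g-E\preceq F_\infty$. Where $\mu_1\mu_2=0$, the inequality of the means gives
$$
E(\mu)\le\frac{\alpha\mu_1}{1-\alpha}+\frac{\beta\mu_2}{1-\beta}+\mu_3,
$$
with equality only on the rays through $(1,0,1)$ and $(0,1,1)$. Let $L$ be the segment of points $P(x)=(x,1-x,1)$. For $0<x<1$, every $F_\infty$-optimal split of $P(x)$ lies on the rays through the ends of $L$. So $P(x)$ has a $(\tau g-E)$-optimal split whose parts are multiples of points of $L$.

By (O2), the derivative $\partial_3E=x^\alpha+(1-x)^\beta$ takes the same value at all these points. It is strictly concave, with a maximum at some $x_*\in(0,1)$. Hence the split is trivial or uses exactly two points $x_-<x_*<x_+$.

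Let $x\le x_0\triangleq x_*/2$ and put $e(x)=E(P(x))$. In the nontrivial case $x_+-x_-\ge x_0$. Apply (O1) at the midpoint of $x_-$ and $x_+$. Since $0\le g\le1$ on $L$, we obtain
$$
\tau\ge e\Big(\frac{x_-+x_+}2\Big)-\frac{e(x_-)+e(x_+)}2\ge\tau_0,
$$
where $\tau_0=\tau_0(\alpha,\beta)>0$ because $e$ is strictly concave. For $\tau=\tau_0/2$ the trivial split is therefore optimal. Comparing it with the split along the ends of $L$ gives
$$
\tau g(x,1-x)\le e(x)-(1-x)e(0)-xe(1)\le\frac{x^\alpha}{1-\alpha}+\frac x{1-\beta}.
$$
This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:growth}
On every pair of letters the ratio $\varphi/H$ is bounded.
\end{lemma}
\begin{proof}
Suppose that $\epsilon_n=H(a_n,b_n)/\varphi_{12}(a_n,b_n)\to0$ for some $a_n,b_n>0$. The concave functions
$$
g_n(\mu)=\varphi_{12}(a_n\mu_1,b_n\mu_2)/\varphi_{12}(a_n,b_n)
$$
vanish on the axes and lie between $\min(\mu_1,\mu_2)$ and $\max(\mu_1,\mu_2)$. A subsequence converges locally uniformly in the open quadrant to a function $g$, which we set to zero on the axes.

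Take any finitely supported $\nu$ and add an atom of mass $\epsilon_n^{-1/2}/\varphi_{12}(a_n,b_n)$ at $(a_n,b_n,0)$. At $s=\tau\epsilon_n^{1/2}$ the resulting admissible functions converge, in the sense of Lemma~\ref{lem:limit}, to $\tau g-\int H(\pi\mu)\,\nu(d\pi)$. By \eqref{eq:mellin}, the last integral can approximate the function $E$ of Lemma~\ref{lem:steep} uniformly. So that lemma applies to $g$.

It also applies with the letters $1,2$ exchanged. Replacing $(a_n,b_n)$ by $(aa_n,bb_n)$ shows that it applies to $g(a\mu_1,b\mu_2)/g(a,b)$ for any $a,b>0$. Take $\alpha=\beta=2/3$. For all small $\lambda$ and all $a,b>0$ we get
$$
g(\lambda a,b)\le C'\lambda^{2/3}g(a,b),\qquad g(a,\lambda b)\le C'\lambda^{2/3}g(a,b),
$$
with an absolute constant $C'$. Then $\lambda=g(\lambda,\lambda)\le C'^2\lambda^{4/3}$, which is false for small $\lambda$.
\end{proof}

We may now define the continuous functions
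$$
w_{ij}(\theta)=\int_0^\infty\varphi(ue_i+e_j)\frac{du}{u^{1+\theta}}\bigg/\int_0^\infty H(u,1)\frac{du}{u^{1+\theta}},\qquad0<\theta<1 .
$$
By \eqref{eq:mellin},
\begin{equation}\label{eq:edge}
\text{the family }\ (sw_{ij}(\theta)-1)\,m_{ij}^\theta\ \text{ is admissible.}
\end{equation}
Let $\wl_{ij}=\inf_\theta w_{ij}(\theta)$. Let $\wu_{ij}\in[0,\infty]$ be the least $w$ for which $wH-\varphi_{ij}$ is concave. Both numbers are symmetric in $i,j$. If $wH-\varphi_{ij}$ is concave, then it is nonnegative, and so
\begin{equation}\label{eq:dich}
\text{either }\ \varphi_{ij}=wH,\quad\text{or }\ w_{ij}(\theta)<w\ \text{ for all }\theta .
\end{equation}
In particular $\wl_{ij}\le\wu_{ij}$. The next lemma is an ultrametric inequality, and it is the origin of the tree in Definition~\ref{def:nested}.

\begin{lemma}\label{lem:ultra}
For any three letters, $\wu_{12}\le\max(\wl_{13},\wl_{23})$.
\end{lemma}
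\begin{proof}
Suppose not. Then there is a $t$ such that $f_t$ is not convex on the pair $\{1,2\}$, while the numbers
$$
c_\sigma(\alpha)=1-\sigma w_{13}(\alpha),\qquad c'_\sigma(\beta)=1-\sigma w_{23}(\beta)
$$
are positive for $\sigma\le t$ and for $\alpha,\beta$ in some open intervals. In this proof $f_\sigma$ denotes the restriction to $\{1,2\}$. Let $s_0\in[0,t)$ be the largest slope at which it is convex.

Take any $s_1\in(s_0,t)$ and a positive vector $(P_1,P_2)$ at which $f_{s_1}>\check f_{s_1}$. As in Sect.~\ref{sect:suff}, this inequality persists at larger slopes $\sigma$. For all but countably many of them, the supporting function $\ell_\sigma$ at $(P_1,P_2)$ has exactly two contact rays. Indeed, three rays give two optimal splits with different $H$-values, and hence a corner of the concave function $\sigma\mapsto\check f_\sigma(P_1,P_2)$. Fix two such slopes $s<s'$ in $(s_1,t)$. Replace $f_\sigma(\mu)$ by the admissible family $f_\sigma(P_1\mu_1,P_2\mu_2)$, so that the source becomes $(1,1)$. Let the contact rays be $\mu_2/\mu_1=A_\sigma$ and $\mu_2/\mu_1=B_\sigma$, where $0\le B_\sigma<1<A_\sigma\le\infty$.

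\emph{Step 1: the contact rays are the same at $s$ and $s'$.}
For $\lambda>0$ put
$$
E_\sigma=\lambda c_\sigma(\alpha)\frac{m_{13}^\alpha}{1-\alpha}+c'_\sigma(\beta)\frac{m_{23}^\beta}{1-\beta}.
$$
By \eqref{eq:edge} the family $nf_\sigma-E_\sigma$ is admissible. As $n\to\infty$, the function $n(f_\sigma-\ell_\sigma)-E_\sigma$ increases to a function $G_\sigma$. It equals $-E_\sigma$ on the two quadrants spanned by $e_3$ and a contact ray, and $+\infty$ elsewhere. Thus $G_s\preceq G_{s'}$.

Consider splits of $(1,1,1)$ of finite $G_\sigma$-value. The totals of the first two coordinates in each quadrant are determined. By H\"older's inequality an optimal split uses one ray in each quadrant. It remains to divide the third coordinate between the two rays, and the $E_\sigma$-value is a strictly concave function of this division. So a division for which $\partial_3E_\sigma$ is equal on the two rays is the unique optimum.

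For $0<r<1$ consider the line $\mu_3=1$, $(1-r)\mu_1+r\mu_2=1$, which passes through $(1,1,1)$. Let $a,b$ be its points with ratios $A_\sigma,B_\sigma$, and put
$$
\Delta_\sigma(r,\alpha)=b_1^\alpha-a_1^\alpha>0,\qquad\Delta'_\sigma(r,\beta)=a_2^\beta-b_2^\beta>0 .
$$
The derivatives $\partial_3E_\sigma$ agree at $a$ and $b$ exactly when
\begin{equation}\label{eq:balance}
\lambda c_\sigma(\alpha)\Delta_\sigma(r,\alpha)=c'_\sigma(\beta)\Delta'_\sigma(r,\beta).
\end{equation}
Given $r,\alpha,\beta$, choose $\lambda$ so that \eqref{eq:balance} holds for $\sigma=s'$. The $G_{s'}$-optimal split then lies in the plane spanned by this line. Hence so does a $G_s$-optimal split, and by (O2) equation \eqref{eq:balance} holds for $\sigma=s$ as well.

Divide the two equations and fix $\beta$. We find that $\rho(r,\alpha)=\Delta_s(r,\alpha)/\Delta_{s'}(r,\alpha)$ is a function of $r$ times a function of $\alpha$. So $\rho(r,\alpha)/\rho(r',\alpha)$ is constant for $\alpha$ in an interval, and by analyticity for all $\alpha>0$. Since
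$$
\lim_{\alpha\to\infty}\rho(r,\alpha)^{1/\alpha}=\frac{1-r+rB_{s'}}{1-r+rB_s},
$$
the right side does not depend on $r$. This gives $B_s=B_{s'}$. Exchanging the letters $1$ and $2$ gives $A_s=A_{s'}$.

\emph{Step 2: $\varphi_{12}$ is a multiple of $H$.}
Return to the original coordinates and suppose that a contact point $x$ is interior to the simplex on $\{1,2\}$. Subtract from $\varphi_{12}$ and $H$ their chords through the two contact points, and call the results $\varphi^\circ$ and $H^\circ$. For $\sigma=s,s'$ we have $\varphi^\circ\ge H^\circ/\sigma$, with equality at $x$. So every supergradient of $\varphi^\circ$ at $x$ equals $(H^\circ)'(x)/\sigma$. This cannot hold for two values of $\sigma$, since $(H^\circ)'(x)\ne0$ by strict concavity.

The contact points are therefore the two vertices, and $f_s\ge0$. The slope $s$ can be taken arbitrarily close to $s_0$, so $f_{s_0}\ge0$. This function is convex and vanishes at the vertices, so it is zero. Hence $s_0>0$ and $\varphi_{12}=H/s_0$.

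\emph{Step 3.} Take $0<\theta<\alpha$. By \eqref{eq:edge} and Step 2 the family
$$
n\Big(\frac\sigma{s_0}-1\Big)m_{12}^\theta-\frac{c_\sigma(\alpha)}{c_{s_0}(\alpha)}\,\frac{m_{13}^\alpha}{1-\alpha}-\frac{c'_\sigma(\beta)}{c'_{s_0}(\beta)}\,\frac{m_{23}^\beta}{1-\beta}
$$
is admissible. At $\sigma=s_0(1+\tau/n)$ it tends uniformly to $\tau m_{12}^\theta-E$. Lemma~\ref{lem:steep} gives $x^\theta(1-x)^{1-\theta}\le Cx^\alpha$ for small $x$, a contradiction.
\end{proof}

\subsection{From pairs of letters to the whole alphabet}
We need edge sums that grow faster at the boundary than a given continuous function $G$. Let $\omega(\epsilon)$ be $\epsilon$ plus the modulus of continuity of $G$ on $\{|\mu|\le1\}$. Choose $\epsilon_n\downarrow0$ with $\omega(\epsilon_n)\le4^{-n}$, and $\theta_n\in(0,1)$ with $\epsilon_{n+1}^{\theta_n}\ge1/2$. Put
$$
h_0(a,b)=\sum_{n\ge1}2^{-n}\big(a^{\theta_n}b^{1-\theta_n}+a^{1-\theta_n}b^{\theta_n}\big).
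$$
Then $h_0(\epsilon,b)/\omega(\epsilon)\to\infty$ as $\epsilon\to0$, for every $b>0$. We say that $h_0$ is \emph{steep for} $G$. Moving mass $O(\epsilon)$ between the parts of a fixed split changes its $G$-value by $O(\omega(\epsilon))$. Removing mass $O(\epsilon)$ from positive coordinates of a part changes an edge sum by $O(\epsilon)$.

\begin{lemma}\label{lem:convex}
Let $k\ge3$, and let $G$ be continuous and have partial derivatives at positive vectors. If $G-\tau E\preceq G-E$ for all $\tau>1$ and all edge sums $E$, then $G$ is convex.
\end{lemma}
\begin{proof}
Suppose not. Let $h_0$ be steep for $G$, and put
$$
E_0=c\sum_{i<j}\Big(h_0(\mu_i,\mu_j)+\sum_{l=1}^7m_{ij}^{l/8}\Big),
$$
with $c>0$ so small that $G-E_0$ is not convex. Some positive vector then has an optimal split that is better than the trivial one. Its nonzero parts are positive: if a part had $\mu_i=0<\mu_j$, moving $\epsilon e_i$ into it would lower the value. By (O1) there is a linear $\ell\le G-E_0$ with equality at two nonproportional positive vectors $a',b'$. Let $L$ be the segment joining them, and let $P$ be its midpoint.

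For a positive vector $v$ put $p_v^{ij}(\mu)=(\mu_i/v_i)^{1/8}-(\mu_j/v_j)^{1/8}$, and let
$$
\eta_0=\sum_{i<j}\big(p_{a'}^{ij}\,p_{b'}^{ij}\big)^2\big(\sqrt{\mu_i}+\sqrt{\mu_j}\big).
$$
If $\eta_0(\mu)=0$, then every pair satisfies $\mu_i/a'_i=\mu_j/a'_j$ or $\mu_i/b'_i=\mu_j/b'_j$. When two equivalence relations together cover all pairs, one of them does so alone. Hence $\eta_0$ vanishes only on the rays through $a'$ and $b'$.

The function $\eta_0$ is a combination of the $m_{ij}^{l/8}$ and of linear terms. So for small $\epsilon_0>0$ the function $E=E_0-\epsilon_0\eta_0$ is an edge sum, up to a linear term, and it is strictly concave on $L$. The only contact rays of $G-E$ with $\ell$ pass through $a'$ and $b'$. In particular the trivial split of $P$ is not optimal. Fix $\tau>1$ so close to $1$ that it is not optimal for $G-\tau E$ either.

By hypothesis, some $(G-\tau E)$-optimal split of $P$ lies on rays through $L$. By (O1) we may take it to use just two points $a,b\in L$, one on each side of $P$. If $\{a,b\}=\{a',b'\}$, then (O2) for the two functions gives $\nabla E(a')=\nabla E(b')$, contrary to strict concavity. So we may assume that $a\notin\{a',b'\}$.

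Since $k\ge3$, we can number the letters so that $b'_1/a'_1$ differs from both $b'_2/a'_2$ and $b'_3/a'_3$. For $v\in L$ and $j=2,3$, the restriction of $p_v^{1j}$ to $L$ then has a simple zero at $v$ and no other zeros. Put
$$
\eta=\sum_{j=2,3}\big(p_{a'}^{1j}\,p_{b'}^{1j}\,p_b^{1j}\big)^2\Big(\gamma_j\mu_1^{1/8}p_a^{1j}+K\big(p_a^{1j}\big)^2\Big).
$$
Choose $\gamma_2,\gamma_3\ne0$ so that the derivative of $\eta$ along $L$ vanishes at $a$. In an affine coordinate $x$ on $L$,
$$
\eta=(x-a')^2(x-b')^2(x-b)^2(x-a)^2\big(r_1(x)+Kr_2(x)\big),
$$
where $r_1,r_2$ are continuous and $r_2>0$. For large $K$ we therefore have
\begin{equation}\label{eq:eta}
\eta\ge0\ \text{on }L,\qquad\eta(a)=\eta(b)=0,\qquad\partial_2\eta(b)=0\ne\partial_2\eta(a).
\end{equation}

Note that $|\eta|\le C\eta_0$ everywhere. For small $\epsilon>0$, the function $E'=E-\epsilon\eta$ is again an edge sum up to a linear term, and $G-E'\ge\ell$ with the same two contact rays. By hypothesis, some $(G-\tau E')$-optimal split of $P$ lies on rays through $L$. By \eqref{eq:eta}, the split along $a,b$ is still best among such splits. It is thus optimal for both $G-\tau E$ and $G-\tau E'$. Now (O2) gives $\partial_2\eta(a)=\partial_2\eta(b)$, which contradicts \eqref{eq:eta}.
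\end{proof}

\begin{lemma}\label{lem:zero}
Let the alphabet be $\{1,2\}\cup O$, with $O\ne\emptyset$, and let
$$
G(\mu)=g(\mu)-C(\mu_1,\mu_2)-\sqrt{\mu_1\mu_2}.
$$
Here $g,C$ are continuous, $g$ vanishes on the boundary, $C$ is concave, and $\partial_2G$ exists wherever $\mu_2>0$. Suppose that $G+\tau h\preceq G+\tau'h$ for all real $\tau<\tau'$ and all edge sums $h$ on the pairs joining $O$ to $\{1,2\}$. Then $g(1,\dots,1)=0$.
\end{lemma}
\begin{proof}
Let $h_0$ be steep for $g$ and put $h=\sum_{x\in O}h_0(\mu_x,\mu_1)$. For $y\in O$ let $h^y$ be the same sum with its $y$th term replaced by $h_0(\mu_y,\mu_2)$. Consider a source $P=(1,1,p)$, where $p\in\RR^O$ is positive.

As $\tau'\to\infty$, the function $G+\tau'h$ increases to $-C-\sqrt{\mu_1\mu_2}$ on the set $\{h=0\}$, which lies in the boundary, and to $+\infty$ elsewhere. By concavity, the split of $P$ into $(1,1,0)$ and $(0,0,p)$ is optimal for this limit. By the Cauchy-Schwarz inequality every optimal split has $\mu_1=\mu_2$ in all its parts. Hence for every $\tau$ the function $G+\tau h$ has an optimal split in the hyperplane $\mu_1=\mu_2$. The same is true of each $G+\tau h^y$. These functions coincide on the hyperplane, so a single split is optimal for all of them.

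Let $\tau\ne0$. Apply (O2) in the coordinate $\mu_2$ to $G+\tau h^y$ and to $G+\tau h$, and subtract. The derivative of $h_0(\mu_y,\mu_2)$ in $\mu_2$ is then the same on all parts with $\mu_2>0$. This derivative is a strictly increasing function of $\mu_y/\mu_2$. So these parts are proportional, and they can be merged into one part $(1,1,u)$ with $0\le u\le p$. The other parts have $\mu_1=\mu_2=0$ and contribute nothing. With $v(u)=(g+\tau h)(1,1,u)$, the optimal value is therefore a constant plus
$$
V(p)=\min_{0\le u\le p}v(u).
$$
In particular, $V$ is convex. Note also that $v(0)=0$.

If $\tau>0$, steepness gives $v\ge0$ near the origin, so $V=0$ there. By convexity $V\ge0$ everywhere, and thus $v(p)\ge0$.

If $\tau<0$, the optimal $u$ equals $p$. Otherwise steepness would let us lower the value by moving $\epsilon(e_1+e_2)$ into the part $(0,0,p-u)$. Thus $v(p)\le v(0)=0$.

Letting $\tau\to0$ from both sides gives $g(1,1,p)=0$.
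\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Let $w=\max_{i\ne j}\wu_{ij}$, which is finite by Lemma~\ref{lem:ultra}. Call distinct letters $i,j$ related if $\wl_{ij}<w$. By the same lemma this relation is transitive, and it has at least two classes $\cX_1,\dots,\cX_q$. A \emph{cross pair} is a pair of letters from different classes. By \eqref{eq:dich}, $\varphi_{ij}=wH$ on cross pairs, while $w_{ij}(1/2)<w$ for related letters.

We prove by induction on $k\ge3$ that $\psi=wH-\varphi$ is concave and satisfies \eqref{eq:add}. This statement, applied to $\cX$ and then recursively to its classes, shows that $\varphi$ is a nested entropy.

The function $\psi$ is concave on each class. For a class of two letters this is the definition of $w$. For a larger class it follows by induction, since the constant of the class is at most $w$. Hence
$$
\Psi(\mu)=\sum_u\psi(\mu|_{\cX_u})
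$$
is concave. Put $g=\Psi-\psi$. This function vanishes on each class and on each cross pair. A proper subset of three or more letters that meets two classes has the same $w$ and the induced classes, so $g$ vanishes there by induction. Thus $g$ vanishes on the boundary, and we must show that $g\equiv0$.

Let $h$ be an edge sum on cross pairs, so that $(sw-1)h$ is admissible. Suppose that $w>0$ and that $(F_s)$ is admissible. Evaluating $F_s+n(sw-1)h$ at $s=(1+\tau/n)/w$ and letting $n\to\infty$, we obtain
\begin{equation}\label{eq:crit}
F_{1/w}+\tau h\preceq F_{1/w}+\tau'h\qquad\text{for all real }\tau<\tau' .
\end{equation}
Note that $wf_{1/w}=g-\Psi$.

\emph{Case 1: some class contains two letters, say $1,2\in\cX_1$.}
Then $w>0$. Fix a positive $P$, and divide $\cX$ into the blocks $\cX_1\setminus\{2\},\{2\},\cX_2,\dots,\cX_q$. By \eqref{eq:edge}, up to linear terms we may take
$$
F_{1/w}=\tilde g-\tilde\Psi-\sqrt{\frac{\mu_1\mu_2}{P_1P_2}}+n\sum_{i,j}\Big(\sqrt{\frac{\mu_i}{P_i}}-\sqrt{\frac{\mu_j}{P_j}}\Big)^2
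$$
in \eqref{eq:crit}, where the sum is over pairs within a block. As $n\to\infty$, Lemma~\ref{lem:limit} yields \eqref{eq:crit} for splits whose parts are proportional to $P$ on each block. Use the factors of proportionality as coordinates. In them $\tilde\Psi$ is a concave function of the first two coordinates plus a linear function of the others. Lemma~\ref{lem:zero} gives $\tilde g(P)=0$. Since $P$ and the smoothing are arbitrary, $g\equiv0$.

\emph{Case 2: all classes are single letters.}
Now $\Psi=0$, $g=\varphi-wH$, and every pair is a cross pair. The function $\tilde g$ satisfies the hypothesis of Lemma~\ref{lem:convex}. For $w>0$ this is \eqref{eq:crit}. For $w=0$ it follows by evaluating the admissible family $\tilde f_s/n-E$ at $s=n/\tau$ and $s=n$ and letting $n\to\infty$. So every smoothing of $g$ is convex, and hence $g$ is convex.

Suppose that $g\not\equiv0$. As it is convex and vanishes on the boundary, $g$ is negative at all positive vectors, and in particular $w>0$. Let $\pi$ have largest coordinate $1$ and smallest coordinate $r>0$, and let $\pi'$ be $\pi$ with a smallest coordinate set to zero. Since $\varphi(\pi)\ge\varphi(\pi')=wH(\pi')$,
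$$
0<-g(\pi)\le w\big(H(\pi)-H(\pi')\big)=O\big(r(1+\log(1/r))\big).
$$
Let $\theta$ be a positive probability vector and write $\pi^\theta=\prod_x\pi_x^{\theta_x}$. Then $\pi^\theta\ge r^{1-\min_x\theta_x}$. So the scale-invariant function $g(\pi)/\pi^\theta$ decays exponentially in logarithmic coordinates, and a change of variables gives
$$
\int_{\{\pi_1=1\}}\frac{g(\pi\mu)}{\pi^\theta}\prod_{x\ne1}\frac{d\pi_x}{\pi_x}=-M\mu^\theta,\qquad0<M<\infty .
$$
The integrals over compact subsets are admissible functions at $s=1/w$, and they converge uniformly by Dini's theorem. Hence \eqref{eq:crit} holds with $\tilde g-\mu^\theta$ in place of $F_{1/w}$. Let $\theta\to(\frac12,\frac12,0,\dots,0)$. By the last part of Lemma~\ref{lem:limit}, it also holds with $\tilde g-\sqrt{\mu_1\mu_2}$. Lemma~\ref{lem:zero} now gives $\tilde g(1,\dots,1)=0$, whereas $\tilde g$ is negative at positive vectors. This contradiction shows that $g\equiv0$.
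\end{proof}

{\em Remark 1:} The Hamming distance has $\wu_{12}=\infty$, so it already violates Lemma~\ref{lem:ultra}. The proof of that lemma uses only vectors $\pi$ with at most two nonzero coordinates. Hence there is a ternary source that is not divisible under the Hamming distance even though its side information always narrows the source letter to at most two candidates.

\vspace*{.1in}
{\em Remark 2:} For a binary source, the splits in Sect.~\ref{sect:suff} use at most two rays. Apart from time sharing, both auxiliary variables can therefore be taken binary, for any side information and any distortion measure. This is the alphabet size for which the polar schemes of \cite{Ye15} are written.

\vspace*{.1in}
Two questions are left open. Theorem~\ref{thm:main} does not cover distortion measures that take the value $+\infty$, whose envelopes can be discontinuous. Without side information, Theorem~\ref{thm:hamming} settles only the symmetric measures that vanish exactly on the diagonal, and we do not know the full list in that setting.

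\end{document}
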